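# Monotone differential variational inequalities: a sharp condition for local existence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the initial-value differential variational inequality (DVI) of Pang and Stewart in finite dimensions, for an arbitrary continuous monotone map on an arbitrary closed convex set. The dynamics are continuous and affine in the algebraic variable, and the state enters the variational inequality (VI) through an additive, locally Lipschitz term. Under one transversality condition, imposed only at the boundary of the range of the VI, we prove local existence of a weak solution and subsequential convergence of Euler time stepping with shortest steps. No growth bound on the VI solutions, and no symmetry or passivity, is needed. When the additive term is continuously differentiable, the condition is also necessary for local solvability to persist under perturbation of the data. Under further hypotheses we obtain solutions on a prescribed interval, recovering the existence theorems of Pang and Stewart as special cases. Examples show that solutions can otherwise blow up.

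## 1 Introduction

A *differential variational inequality* (DVI) is an ordinary differential equation whose input must solve, at each instant, a variational inequality (VI) that depends on the state. Pang and Stewart [18] proposed it as a common model for unilateral constraints, switching circuits and dynamic games. Their existence theory concerns the problem

$$
\dot x=f(t,x)+B(t,x)u,\qquad u\in \mathrm{SOL}(K,G(t,x)+F),\qquad x(t_0)=x^0. \tag{1.1}
$$

Their main existence result [18, Theorem 6.1] lists five conditions. Each makes the VI solvable at every state, with solutions of linear growth. A second result [18, Theorem 8.1] allows empty and unbounded solution sets. It requires that $K$ be a cone, that $F=E^T\circ\Psi\circ E$ with $\Psi$ strongly monotone, that $K$ split along $\ker E$, and that $G$ and $B$ be coupled in a strongly monotone way.

Later work has relaxed these requirements by using other structure. The case $F=0$ with $J_xG\,B$ positive definite is developed in [23,24]. Passive linear systems are treated in [6,14] for complementarity conditions and in [5,7] for general maximal monotone relations; see the survey [4]. Passivity makes the dynamics monotone in a fixed inner product, and so it also gives uniqueness. State-dependent operators are treated in [17] under growth and continuity restrictions. A subdifferential multiplied by a symmetric positive definite matrix field is treated in [13]. The recent convergence analysis [8] dispenses with linear growth, but it has $B=I$, $G=x$, and an operator that is locally bounded up to a normal cone. To our knowledge, no earlier result covers a general monotone pair $(K,F)$ with a nonsymmetric coupling up to the boundary of the set where the VI is solvable.

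We prove three results for a general continuous monotone $F$.

1. If $f$ and $B$ are continuous, $G$ is locally Lipschitz, and the initial point is *transversal* (Definition 2.1), then (1.1) has a local weak solution, obtained as a limit of time stepping (Theorem 4.1). In particular, local existence in [18, Theorem 8.1] needs neither the cone, nor the splitting, nor the composite form of $F$.
2. If $G$ is $C^1$, transversality is necessary and sufficient for local solvability of all nearby problems (Theorem 5.1). For affine VIs with constant coupling matrices, it is necessary and sufficient for local solvability under all ramp inputs (Corollary 5.1).
3. Under a uniform version of the condition and suitable growth hypotheses, solutions exist on the whole time interval (Theorem 6.1). This contains the existence assertions of [18, Theorems 6.1 and 8.1]. It removes the cone and the splitting from the latter when $B$ is independent of $x$. Example 6.3 shows that they cannot both be removed otherwise.

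The difficulty is that the algebraic variable may lie in no $L^p$ with $p>1$ (Example 6.1). Arguments based on bounded iterates or on $L^2$ estimates are then unavailable. We instead parameterize the discrete trajectories by arc length and show that time advances almost everywhere along the limit curve. Uniqueness is not claimed; it can fail even for $F=0$ [23].

### 1.1 Structure of paper

Section 2 formulates the problem and the transversality condition. Section 3 shows that the time-stepping subproblems are solvable. Section 4 establishes convergence and ends with the main theorem. Section 5 proves the converse results. Section 6 treats a prescribed interval and gives the examples, and Sect. 7 concludes.

## 2 Formulation of the problem

### 2.1 Setting of the DVI

Let $\Omega\equiv[0,T]\times\mathbb R^n$, with points $z=(t,x)$. The following assumption is in force throughout.

**(H)** $K\subseteq\mathbb R^m$ is nonempty, closed and convex; $F:K\to\mathbb R^m$ is continuous and monotone; $f:\Omega\to\mathbb R^n$ and $B:\Omega\to\mathbb R^{n\times m}$ are continuous; and $G:\Omega\to\mathbb R^m$ is locally Lipschitz.

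Write
$$S(q)\equiv\mathrm{SOL}(K,q+F)=\{u\in K:(u'-u)^T(q+F(u))\ge0\ \ \forall u'\in K\}.$$
A *weak solution* on a compact interval consists of an absolutely continuous $x$ and an integrable $u$ that satisfy the initial condition and, almost everywhere, the other two relations in (1.1). It is *local* if the interval is $[t_0,t_1]$ for some $t_1>t_0$.

The sum of $F$ and the normal cone map of $K$ is maximal monotone [22, Example 12.48], and hence so is $-S$. We use three standard consequences; see [22, Theorem 12.41] and [3, Chap. II]. First,

$$
u\in S(q)\iff (u-\bar u)^T(\bar q-q)\ge0\quad\forall(\bar q,\bar u)\in\operatorname{gph}S. \tag{2.1}
$$

Second, $\mathcal R\equiv\operatorname{cl}\operatorname{dom}S$ is convex and $\operatorname{ri}\mathcal R\subseteq\operatorname{dom}S$. Third, for $h>0$ and $p\in\mathbb R^m$ there is a unique $q=Q_h(p)$ with $(q-p)/h\in S(q)$. The maps $Q_h$ are nonexpansive. As $h\downarrow0$ they converge, uniformly on bounded sets, to the Euclidean projector $Q_0$ onto $\mathcal R$. Sections 2–4 use nothing about $S$ beyond the maximal monotonicity of $-S$.

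A point $z$ is *consistent* if $G(z)\in\mathcal R$. By continuity, every point of a weak solution is consistent. For $q\in\mathcal R$ define

$$
\mathcal K(q)\equiv\{v:v^T(\bar q-q)\ge0\ \ \forall\bar q\in\mathcal R\},\qquad
\gamma_q(a)\equiv\max\{w^Ta:w\in\mathcal K(q),\ \|w\|\le1\}.
$$

Thus $-\mathcal K$ is the normal cone map of $\mathcal R$, and it has a closed graph. By (2.1), $\mathcal K(q)$ contains the recession directions of $S(q)$ whenever this set is nonempty. The function $\gamma_q$ is the distance to the polar cone of $\mathcal K(q)$. It is sublinear and 1-Lipschitz, and

$$
\gamma_q(q-\bar q)=0\qquad\forall q,\bar q\in\mathcal R. \tag{2.2}
$$

Let $L\equiv(\mathcal R-\mathcal R)^\perp$, with orthogonal projector $P$. For $q\in\operatorname{ri}\mathcal R$ we have $\mathcal K(q)=L$ and $\gamma_q(a)=\|Pa\|$.

The next lemma is a relative form of a classical estimate for monotone operators; compare [9].

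**Lemma 2.1** *Let $\mu$ be a finite function with $\operatorname{dist}(0,S(\bar q))\le\mu(\bar q)$ on $\operatorname{ri}\mathcal R$. Then*

$$
u^T(\bar q-q)\ge-\mu(\bar q)\|\bar q-q\|\qquad\forall u\in S(q),\ \bar q\in\operatorname{ri}\mathcal R. \tag{2.3}
$$

*For $q^\circ\in\operatorname{ri}\mathcal R$ and $q^*\in\mathcal R$ there are $r,c>0$, depending only on $\mathcal R,\mu,q^\circ,q^*$, such that*

$$
u^T(q^\circ-q^*)\ge r\|u-Pu\|-c\qquad\text{whenever } u\in S(q),\ \|q-q^*\|\le r. \tag{2.4}
$$

*Proof* Inequality (2.3) follows from (2.1). Choose $r$ so that $\{q^\circ+d:d\in L^\perp,\ \|d\|\le2r\}$ lies in the convex hull of finitely many points of $\operatorname{ri}\mathcal R$. Applying (2.3) at these points and taking convex combinations gives $u^T(q^\circ+d-q)\ge-c$ for all such $d$. Hence $u^T(q^\circ-q)\ge2r\|u-Pu\|-c$. Since $q-q^*\in L^\perp$ has norm at most $r$, (2.4) follows. □

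### 2.2 The transversality condition

**Definition 2.1** Let $\eta,\delta>0$. A consistent point $z^*$ is *$(\eta,\delta)$-transversal* if

$$
\gamma_q\big(G(t,x+B(z^*)v)-G(t,x)\big)\ge\eta\|v\| \tag{2.5}
$$

for all $(t,x)\in\Omega$, $q\in\mathcal R$ and $v\in\mathcal K(q)$ such that $\|(t,x)-z^*\|$, $\|q-G(z^*)\|$ and $\|v\|$ are less than $\delta$. A matrix $M\in\mathbb R^{m\times m}$ is *$(\eta,\delta)$-transversal at* $q^*\in\mathcal R$ if

$$
\gamma_q(Mv)\ge\eta\|v\|\qquad\text{whenever } q\in\mathcal R,\ \|q-q^*\|<\delta,\ v\in\mathcal K(q).
$$

In both cases *transversal* means $(\eta,\delta)$-transversal for some $\eta$ and $\delta$.

In words, an input along an inward normal of $\mathcal R$ must move $G$ inward with respect to at least one inward normal at the same point.

Since $B$ is continuous and $G$ is locally Lipschitz, every consistent point sufficiently near an $(\eta,\delta)$-transversal point is $(\eta/2,\delta/2)$-transversal. Hence one pair of constants serves for all consistent points near a compact set of transversal points. Transversality of a matrix is likewise an open condition on $(M,q^*)$, with $q^*\in\mathcal R$.

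Condition (D) of [18] can be written as follows.

**(D)** There is $\eta>0$ such that $v^T[G(t,x+B(z)v)-G(t,x)]\ge\eta\|v\|^2$ for all $(t,x),z\in\Omega$ and all $v\in\mathbb R^m$.

**Proposition 2.1** *Let $z^*$ be consistent and $q^*\equiv G(z^*)$.*

(a) *If $q^*\in\operatorname{int}\mathcal R$, or if* (D) *holds, then $z^*$ is transversal.*

(b) *If $G$ is $C^1$, then $z^*$ is transversal if and only if $M\equiv J_xG(z^*)B(z^*)$ is transversal at $q^*$. This is the case if $v^TMv>0$ for all nonzero $v\in\mathcal K(q^*)$.*

*Proof* On $\operatorname{int}\mathcal R$ we have $\mathcal K(q)=\{0\}$. Also $\|v\|\gamma_q(a)\ge v^Ta$ for $v\in\mathcal K(q)$. These facts give (a).

In (b), the argument of $\gamma_q$ in (2.5) equals $Mv+o(\|v\|)$ as $(t,x)\to z^*$ and $v\to0$, which gives the equivalence. If $M$ is not transversal, there are $q^k\to q^*$ and unit vectors $v^k\in\mathcal K(q^k)$ with $(v^k)^TMv^k\le\gamma_{q^k}(Mv^k)\to0$. A cluster point $v$ is a unit vector in $\mathcal K(q^*)$ with $v^TMv\le0$. □

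### 2.3 Connections to existing conditions

For $K=\mathbb R^m_+$ and $F=0$, transversality of $M$ at the origin means that $M$ is strictly semimonotone, or equivalently completely-S. This is the known solvability criterion for the Skorokhod problem in an orthant [1]. Definition 2.1 is modeled on that criterion and on its extensions to other domains [10,11]. In those problems the reaction vanishes in the interior and ranges over a cone on the boundary. Here $S$ need not be a subdifferential up to sign, and it may be unbounded near the boundary of $\mathcal R$ and empty on it.

## 3 Solvability of the time-stepping subproblems

Fix $\theta\in[0,1]$. We use the scheme [18, (7.2)]. A *step* of size $h$ from a consistent point $z=(t,x)$, where $t+h\le T$, is a pair $(x^+,u)$ with

$$
x^+=x+h\,[\,f(t+h,\theta x+(1-\theta)x^+)+B(z)u\,],\qquad u\in S(G(t+h,x^+)). \tag{3.1}
$$

The new node $(t+h,x^+)$ is again consistent. When a step is under discussion we write $q\equiv G(z)$ and $q^+\equiv G(t+h,x^+)$.

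The *length* of the step is $\|x^+-x\|+h\|u\|$. Since our hypotheses are local, (3.1) may have remote solutions. The *shortest-step scheme* therefore selects any step of least length; compare the least-norm rule of [14]. The steps from $z$ form a closed set, so a shortest one exists whenever any exists.

The next proof applies degree theory to a normal map in the sense of Robinson [21]. We use homotopy invariance, excision, stability of the degree under uniformly small perturbations, and the fact that a continuous injection has degree $\pm1$ at the points of its image; see [12, Sect. 2.1].

**Proposition 3.1** *Let $Z$ be a compact set of transversal points and let $\varepsilon>0$. For all sufficiently small $h$, there is a step of length at most $\varepsilon$ from every $z\in Z$ with $t+h\le T$.*

*Proof* By compactness it suffices to treat $z$ near a fixed $(\eta,\delta)$-transversal point $z^*=(t^*,x^*)$. Put $q^*\equiv G(z^*)$ and $B^*\equiv B(z^*)$. For $h\ge0$ and $(y,p)\in\mathbb R^n\times\mathbb R^m$, let $W_h(p)\equiv Q_h(p)-p$ and $X\equiv x+y+B(z)W_h(p)$. Define

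$$
\Theta_{z,h}(y,p)\equiv\big(\,y-hf(t+h,\theta x+(1-\theta)X),\ \ Q_h(p)-G(t+h,X)\,\big).
$$

For $h>0$, a zero of $\Theta_{z,h}$ yields the step $(X,W_h(p)/h)$.

Let $\mathcal O$ be the open ball about $(0,q^*)$ of radius $r<\delta$, where $(2+\|B^*\|)r<\varepsilon$. On $\operatorname{cl}\mathcal O$ we have $\|W_0(p)\|\le r$ and $\|Q_0(p)-q^*\|\le r$. As $(z,h)\to(z^*,0)$, the maps $\Theta_{z,h}$ converge uniformly on $\operatorname{cl}\mathcal O$ to $\Theta\equiv\Theta_{z^*,0}$, and any zero in $\mathcal O$ eventually gives a step of length at most $\varepsilon$. It is therefore enough to prove that $\deg(\Theta,\mathcal O,0)\ne0$.

Let $\bar q\in\mathcal R$ with $\|\bar q-q^*\|<r$, and consider on $\operatorname{cl}\mathcal O$ the equation

$$
\Theta(y,p)=(0,\bar q-q^*). \tag{3.2}
$$

The point $(0,\bar q)$ solves it. Any solution has $y=0$, and with $q'\equiv Q_0(p)$ and $v\equiv W_0(p)\in\mathcal K(q')$ it satisfies
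$$q'-\bar q=G(t^*,x^*+B^*v)-G(t^*,x^*).$$
By (2.2) and (2.5), $v=0$, so $p=q'=\bar q$. Thus $(0,\bar q)\in\mathcal O$ is the only solution. The admissible $\bar q$ form a convex set containing $q^*$, so the degree associated with (3.2) does not depend on $\bar q$.

Now take $\bar q\in\operatorname{ri}\mathcal R$. For $p$ near $\bar q$ we have $W_0(p)\in L=\mathcal K(\bar q)$. Suppose that $\Theta(y,p)=\Theta(y',p')$ for two points near $(0,\bar q)$, with corresponding vectors $X$ and $X'$. Then $y=y'$, and with $v\equiv W_0(p)-W_0(p')\in L$,
$$Q_0(p)-Q_0(p')=G(t^*,X'+B^*v)-G(t^*,X').$$
The left side lies in $L^\perp$, where $\gamma_{\bar q}$ vanishes. So $v=0$ by (2.5). It follows that $Q_0(p)=Q_0(p')$ and $p=p'$. Hence $\Theta$ is injective near $(0,\bar q)$, and the degree is $\pm1$. □

## 4 Convergence of the time-stepping scheme

A *discrete trajectory* is a finite string of consecutive steps of the same size $h$. Its *arc length* is the sum of $h(1+\|u\|)$ over its steps. Changes of time of this kind are familiar in impulsive control [2] and in probability [16].

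A rescaling argument in Sect. 6 requires that the data be allowed to vary. Consider a sequence of discrete trajectories, the $k$th having step size $h_k$, arc length $\sigma_k$ and data $(f_k,B,G_k,S_k)$. We call the sequence *fine* if the following hold.

- **(F1)** $h_k$ and the greatest step length tend to zero. All nodes lie in one bounded set and are $(\eta,\delta)$-transversal for their data, with $\eta,\delta$ independent of $k$.
- **(F2)** On bounded sets, the $f_k$ are uniformly bounded, and the $G_k$ are uniformly Lipschitz and converge uniformly to a map $G$.
- **(F3)** Each $-S_k$ is maximal monotone with $\operatorname{cl}\operatorname{dom}S_k=\mathcal R$, and $\mu(\bar q)\equiv\sup_k\operatorname{dist}(0,S_k(\bar q))$ is finite on $\operatorname{ri}\mathcal R$.

For fixed data, (F2) and (F3) are automatic. Below, $c$ denotes a constant independent of $k$ and of the step; its value may change from line to line.

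The first lemma shows that large inputs cannot cancel one another.

**Lemma 4.1** *For a fine sequence and $q^*\in\mathcal R$, there are $r,c>0$ and $g\in\mathbb R^m$ such that, for large $k$, every step with $\|q^+-q^*\|\le r$ satisfies*

$$
1+\|u\|\le c+g^Tu. \tag{4.1}
$$

*Proof* Put $y\equiv x^+-hB(z)Pu$. By (3.1), $\|y-x\|\le ch(1+\|u-Pu\|)$. For large $k$, the point $(t+h,y)$ is within $\delta$ of $z$ and $\|hPu\|<\delta$.

Apply (2.5) at the node $z$, with $v=hPu$ and with a point of $\operatorname{ri}\mathcal R$ close to $q$. Since $Pq^+=Pq$, we get
$$
\eta h\|Pu\|\le\|P(q^+-G_k(t+h,y))\|=\|P(q-G_k(t+h,y))\|\le ch(1+\|u-Pu\|).
$$
Thus $1+\|u\|\le c(1+\|u-Pu\|)$. Now (2.4) gives (4.1), with $g$ a positive multiple of $q^\circ-q^*$. □

We parameterize the $k$th trajectory by a piecewise linear curve $(t_k(s),x_k(s),w_k(s))$ with $w_k(0)=0$. Each step occupies an $s$-interval of length $h_k(1+\|u\|)$, on which

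$$
t_k'=\frac1{1+\|u\|},\qquad w_k'=t_k'\,u,\qquad x_k'=t_k'\,f_k+B(z)w_k'. \tag{4.2}
$$

Here $f_k$ is evaluated as in (3.1). The curve is constant for $s\ge\sigma_k$. These curves are uniformly Lipschitz. In particular, any two nodes of the $k$th trajectory are at most $c\sigma_k$ apart.

**Lemma 4.2** *Suppose that a fine sequence has $\sigma_k\to\sigma\in(0,\infty)$. Along a subsequence, the curves converge uniformly to a Lipschitz curve $(t,x,w)$ with $t'(s)>0$ for almost all $s\in(0,\sigma)$.*

*Proof* The Arzelà–Ascoli theorem gives a uniformly convergent subsequence, whose derivatives converge weak* in $L^\infty$. Let $q(s)\equiv G(t(s),x(s))$. Regarded as step functions of $s$, the nodes converge to $(t(s),x(s))$ and the vectors $q^+$ converge to $q(s)$, uniformly on compact subsets of $[0,\sigma)$. Hence $q(s)\in\mathcal R$. Passing to the limit in (2.5) shows that each $(t(s),x(s))$ is $(\eta,\delta)$-transversal for $(B,G)$.

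Fix $s_0\in(0,\sigma)$ and apply Lemma 4.1 with $q^*=q(s_0)$. Multiplying (4.1) by $t_k'$ gives $1\le ct_k'+g^Tw_k'$ on a fixed neighborhood of $s_0$, for large $k$. This inequality survives the weak* limit. Therefore

$$
(t'(s),w'(s))\ne0\quad\text{for almost all }s\in(0,\sigma). \tag{4.3}
$$

In the same way, (2.3) and (4.2) give, for almost all $s$ and all $\bar q$ in a countable dense subset of $\operatorname{ri}\mathcal R$,

$$
(w')^T(\bar q-q)\ge-\mu(\bar q)\|\bar q-q\|\,t',\qquad\|x'-B(t,x)w'\|\le c\,t'. \tag{4.4}
$$

Let $s$ be a point of differentiability at which (4.3) and (4.4) hold, and suppose that $t'(s)=0$. Put $v\equiv w'(s)$ and $B_s\equiv B(t(s),x(s))$. Then $v\neq0$, $v\in\mathcal K(q(s))$ and $x'(s)=B_sv$. As $G$ is locally Lipschitz,
$$G(t(s),x(s)-\varepsilon B_sv)=q(s-\varepsilon)+o(\varepsilon)\qquad(\varepsilon\downarrow0).$$
Apply (2.5) to the vector $\varepsilon v$ and the base point $(t(s),x(s)-\varepsilon B_sv)$. By (2.2),
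$$
\eta\varepsilon\|v\|\le\gamma_{q(s)}\big(q(s)-q(s-\varepsilon)\big)+o(\varepsilon)=o(\varepsilon).
$$
This contradicts $v\ne0$. □

**Lemma 4.3** *If the durations of a fine sequence tend to zero, then so do its arc lengths. The arc lengths of every fine sequence are bounded.*

*Proof* Suppose that the durations tend to zero while $\sigma_k\ge\varepsilon>0$ along a subsequence. Stop each trajectory at the first node where its arc length is at least $\varepsilon$. By (F1), the stopped arc lengths tend to $\varepsilon$. The limit function $t(s)$ is constant, contrary to Lemma 4.2.

If $\sigma_k\to\infty$ along a subsequence, the $k$th trajectory contains $N_k\to\infty$ consecutive pieces of arc length at least 1. One of them has duration at most $T/N_k$. These pieces form a fine sequence that violates the first assertion. □

As in [18], let $\widehat x^h$ be the piecewise linear interpolant of the nodes in time, and let $\widehat u^h$ be the piecewise constant interpolant of the inputs. We say that trajectories *converge to* $(\widehat x,\widehat u)$ on $[t_0,t_1]$ if the $\widehat u^h$ are bounded in $L^1$ and, uniformly on that interval,
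$$\widehat x^h\to\widehat x,\qquad\int_{t_0}^{\,\cdot}\widehat u^h\to\int_{t_0}^{\,\cdot}\widehat u .$$

**Lemma 4.4** *For fixed data and $t_0<t_1$, every fine sequence of trajectories on $[t_0,t_1]$ starting at $x^0$ has a subsequence that converges to a weak solution of* (1.1).

*Proof* The $\sigma_k$ are bounded and at least $t_1-t_0$, so Lemma 4.2 applies to a subsequence. The limit $t(\cdot)$ is a strictly increasing Lipschitz map of $[0,\sigma]$ onto $[t_0,t_1]$. Passing to the limit in (4.2) and (2.1) gives, almost everywhere,

$$
x'=t'f(t,x)+B(t,x)w',\qquad(w'-t'\bar u)^T(\bar q-q)\ge0, \tag{4.5}
$$

for all $(\bar q,\bar u)$ in a countable dense subset of $\operatorname{gph}S$.

Using Borel representatives of the derivatives, define $\widehat x(t(s))\equiv x(s)$ and $\widehat u(t(s))\equiv w'(s)/t'(s)$. The change of variables $\tau=t(s)$ shows that $\int\|\widehat u\|\,d\tau=\int\|w'\|\,ds<\infty$, that $\int_{t_0}^{t(s)}\widehat u=w(s)$, and that
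$$\widehat x(t(s))=x^0+\int_{t_0}^{t(s)}[\,f(\tau,\widehat x)+B(\tau,\widehat x)\widehat u\,]\,d\tau .$$
By (4.5) and (2.1), $w'/t'\in S(q(s))$ for almost all $s$. A Lipschitz map preserves null sets, so $\widehat u(\tau)\in S(G(\tau,\widehat x(\tau)))$ for almost all $\tau$. Thus $(\widehat x,\widehat u)$ is a weak solution.

Finally, $t_k$ maps onto $[t_0,t_1]$ and $\widehat x^{h_k}(t_k(s))=x_k(s)$. Therefore
$$\|\widehat x^{h_k}-\widehat x\|_\infty\le\|x_k-x\|_\infty+\|\widehat x\circ t-\widehat x\circ t_k\|_\infty\to0.$$
The same argument with $w_k$ in place of $x_k$ treats the integrals of $\widehat u^{h_k}$. □

We can now prove the main result.

**Theorem 4.1** *Assume* (H).

(a) *Let $(t_0,x^0)$ be transversal, with $t_0<T$. There is $\tau>0$ such that the shortest-step scheme with $h=\tau/N$ is well defined on $[t_0,t_0+\tau]$ for all large $N$. Every sequence of its trajectories with $h\to0$ has a subsequence that converges to a weak solution of* (1.1) *on this interval.*

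(b) *Suppose that every consistent point is transversal. Then every local weak solution extends either to $[t_0,T]$, or to an interval $[t_0,t_*)$ such that it is a weak solution on compact subintervals and $\|x(t)\|\to\infty$ as $t\uparrow t_*$.*

*Proof* (a) Let $Z_0$ be any compact set of transversal points. Choose $\rho\in(0,1]$ so that the compact set $Z$ of consistent points within $2\rho$ of $Z_0$ consists of transversal points with common constants. By Proposition 3.1, shortest steps from $Z$ exist for small $h$, and their lengths tend to zero uniformly.

We claim that there is $\tau_0>0$ such that, for all small $h$, no shortest-step trajectory from $Z_0$ moves farther than $\rho$ from its starting point within time $\tau_0$. Otherwise there are such trajectories whose step sizes and durations tend to zero. Stop each at its first node farther than $\rho$ from the start. For large $k$ all nodes lie in $Z$, so the sequence is fine. Its arc lengths exceed $\rho/c$, contrary to Lemma 4.3.

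Hence the scheme can be continued for the time $\tau\equiv\min(\tau_0,T-t_0)$, and its trajectories form fine sequences as $h\to0$. Lemma 4.4 gives (a). The resulting solution stays within distance 1 of its starting point.

(b) Let $\tau_j$ be the number $\tau_0$ for the set of consistent points with $\|x\|\le j$. Extend the solution repeatedly. From the current end point $(t,x)$, continue for the time $\min(\tau_j,T-t)$, where $j$ is the least positive integer with $j\ge\|x\|$. If $T$ is not reached in finitely many stages, each $j$ is used only finitely often. The end points then tend to infinity in norm. Since each piece stays within distance 1 of its starting point, $\|x(t)\|\to\infty$. □

## 5 Necessity of the transversality condition

### 5.1 Stable solvability

Transversality of $M$ prevents instantaneous motion. Solvability, on the other hand, requires that an outward drift can be opposed, and this is a condition on $M^T$. For polyhedra, Dai and Williams [11] impose one assumption of each kind. For the orthant the two are classically equivalent. We show that in the present setting they agree for every closed convex set, with the same constants.

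**Proposition 5.1** *A matrix $M$ is $(\eta,\delta)$-transversal at $q^*$ if and only if $M^T$ is.*

*Proof* Let $M$ be $(\eta,\delta)$-transversal. Take $q\in\mathcal R$ with $\|q-q^*\|<\delta$, and $w\in\mathcal K(q)$. The map $-\mathcal K$ is maximal monotone with domain $\mathcal R$. We may therefore apply Proposition 3.1 at the point $(0,q)$, with $\mathcal K$ in place of $S$, $f\equiv-w$, $B\equiv M$ and $G(t,x)\equiv x$. For small $h$ we obtain
$$q^h=q+h(Mv^h-w)\in\mathcal R,\qquad v^h\in\mathcal K(q^h),\qquad q^h\to q.$$
By (2.2),
$$\eta\|v^h\|\le\gamma_{q^h}(Mv^h)=\gamma_{q^h}\big(w+(q^h-q)/h\big)\le\|w\|.$$
Moreover, $w^T(q^h-q)\ge0$ gives $w^TMv^h\ge\|w\|^2$. A cluster point $v$ of $\{v^h\}$ lies in $\mathcal K(q)$ and has norm at most $\|w\|/\eta$. Hence
$$\|w\|^2\le v^TM^Tw\le\gamma_q(M^Tw)\,\|w\|/\eta .$$
So $M^T$ is $(\eta,\delta)$-transversal. The converse follows by symmetry. □

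The next proof uses rank-one perturbations, as in the theory of the distance to infeasibility [19].

**Theorem 5.1** *Assume* (H), *let $G$ be $C^1$, and let $z^*=(t^*,x^*)$ be consistent with $t^*<T$. The following are equivalent.*

(a) *$z^*$ is transversal.*

(b) *There is $\varepsilon>0$ such that the DVI with data $(K,F,\widetilde f,\widetilde B,\widetilde G)$ has a local weak solution from $z^*$ whenever $\widetilde f$ and $\widetilde B$ are continuous, $\widetilde G$ is $C^1$, $\widetilde G(z^*)\in\mathcal R$, and the values of $\widetilde B$, $\widetilde G$, $J_x\widetilde G$ at $z^*$ are within $\varepsilon$ of those of $B$, $G$, $J_xG$.*

*Proof* That (a) implies (b) follows from Proposition 2.1(b), the openness of matrix transversality, and Theorem 4.1.

Suppose that (a) fails, and let $\varepsilon>0$. Put $H\equiv J_xG(z^*)$ and $B^*\equiv B(z^*)$. By Propositions 2.1(b) and 5.1, there are $q\in\mathcal R$ with $\|q-G(z^*)\|<\varepsilon$ and a unit vector $w\in\mathcal K(q)$ such that $\gamma_q((B^*)^Tp)<\varepsilon^2$, where $p\equiv H^Tw$.

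The polar of $\mathcal K(q)$ is the closure of $\{\lambda(q-q^\circ):\lambda\ge0,\ q^\circ\in\operatorname{ri}\mathcal R\}$. So some vector $a=\lambda(q-q^\circ)$ of this form satisfies $\|a-(B^*)^Tp\|<\varepsilon^2$. There are two cases.

- If $\|p\|\ge\varepsilon$, set $\widetilde H\equiv H$ and $\widetilde B\equiv B^*+p\,(a-(B^*)^Tp)^T/\|p\|^2$.
- If $\|p\|<\varepsilon$, set $\widetilde H\equiv H-wp^T$ and $\widetilde B\equiv B^*$, and replace $\lambda$ and $a$ by zero.

In either case the perturbation has norm less than $\varepsilon$, and $w^T\widetilde H\widetilde B=a^T$. By (2.4), there are $r,c>0$ with $a^Tu\le c$ for all $u\in S(q')$, $\|q'-q\|\le r$. Take
$$\widetilde f\equiv0,\qquad\widetilde G(t,x)\equiv q+\widetilde H(x-x^*)-(c+1)(t-t^*)w .$$
Along a local weak solution we would have, for almost all $t$ near $t^*$,
$$\frac{d}{dt}\,w^T\widetilde G(t,x(t))=a^Tu(t)-(c+1)\le-1.$$
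But consistency requires $w^T(\widetilde G(t,x(t))-q)\ge0$, with equality at $t^*$. Hence no local weak solution exists, and (b) fails. □

### 5.2 Affine variational inequalities

For affine VIs the matrices need not be perturbed. Let $\mathcal B$ denote the closed unit ball.

**Lemma 5.1** *If $K$ is polyhedral and $F(u)=Du$ with $D$ positive semidefinite, then $\mathcal R=\operatorname{dom}S$ is polyhedral, and for some $\rho>0$ and all $q\in\mathcal R$,*

$$
S(q)\subseteq\rho(1+\|q\|)\mathcal B+\mathcal K(q). \tag{5.1}
$$

*Proof* The graph of $S$ is a finite union of polyhedra [20]. So $\operatorname{dom}S$ is such a union too. It is therefore closed and equals $\mathcal R$, and being convex it is polyhedral.

Suppose that $(q,u)$ lies in a piece $\{(q,u):Au\le b+A'q\}$ of the graph. Hoffman's error bound shows that the distance from $u$ to the cone $\{v:Av\le0\}$ is at most a constant times $\|b+A'q\|$. This cone consists of recession directions of $S(q)$, so it lies in $\mathcal K(q)$. □

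**Corollary 5.1** *Let $(K,F)$ be as in Lemma 5.1, let $B$ and $C$ be constant matrices, let $f$ be continuous, and fix $x^0$. The system*
$$\dot x=f(t,x)+Bu,\qquad u\in S(b+td+Cx),\qquad x(0)=x^0$$
*has a local weak solution for all $b,d\in\mathbb R^m$ with $b+Cx^0\in\mathcal R$ if and only if*

$$
\text{for each } q\in\mathcal R\text{ and } 0\ne v\in\mathcal K(q)\text{ there is } w\in\mathcal K(q)\text{ with } w^TCBv>0. \tag{5.2}
$$

*Proof* There are only finitely many cones $\mathcal K(q)$. So (5.2) says that $CB$ is transversal at every point of $\mathcal R$, and Theorem 4.1 gives sufficiency.

If (5.2) fails, it also fails for $(CB)^T$, by Proposition 5.1. So there are $q\in\mathcal R$ and a unit vector $w\in\mathcal K(q)$ with $w^TCBv\le0$ for all $v\in\mathcal K(q)$. For $q'\in\mathcal R$ near $q$, polyhedrality gives $\mathcal K(q')\subseteq\mathcal K(q)$. By (5.1), $w^TCBu\le c$ for all $u\in S(q')$.

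Take $b=q-Cx^0$ and $d=-\beta w$ with $\beta>c+w^TCf(0,x^0)$. Along a local weak solution, $w^T(b+td+Cx(t)-q)$ would become negative at once. This contradicts consistency. □

For a linear complementarity system, $K=\mathbb R^m_+$, the cones $\mathcal K(q)$ are the faces of the kernel $\{v\ge0:D^Tv\le0\}$. For instance, if $D=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, then (5.2) reduces to $(CB)_{22}>0$. The other three entries of $CB$ are arbitrary. A criterion of a different kind, for individual initial states and in terms of the transfer matrix, is given in [15].

## 6 Solutions on a prescribed interval

### 6.1 Sufficient conditions

We now take $t_0=0$ and impose a uniform version of transversality.

**(U)** $f$ has linear growth, $B$ is bounded and $G$ is Lipschitz on $\Omega$. There are $\eta>0$ and an open set $\mathcal V\supseteq G(\Omega)$ such that (2.5) holds for all $z^*,(t,x)\in\Omega$, $q\in\mathcal R\cap\mathcal V$ and $v\in\mathcal K(q)$.

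The second sentence of (U) follows from (D), with $\mathcal V=\mathbb R^m$. It is automatic if $G(\Omega)\subseteq\operatorname{int}\mathcal R$.

**Theorem 6.1** *Assume* (H) *and* (U), *and let $(0,x^0)$ be consistent. Suppose that one of the following holds:*

(a) *for some $\rho>0$, inclusion* (5.1) *holds for all $q\in G(\Omega)\cap\mathcal R$;*

(b) (D) *holds, $F$ is the gradient of a differentiable convex function $\varphi$, and $S(G(0,x^0))\ne\emptyset$;*

(c) *$B$ is independent of $x$, $\mathcal V=\mathbb R^m$, $\mathcal R$ is a cone, and $\sup_{\lambda\ge1}\operatorname{dist}(0,S(\lambda q))/\lambda<\infty$ for each $q\in\operatorname{ri}\mathcal R$.*

*Then Theorem 4.1*(a) *holds with $\tau=T$. In particular,* (1.1) *has a weak solution on $[0,T]$.*

*Proof* Every consistent point is transversal. By Proposition 3.1 and Lemma 4.4, it suffices to bound the nodes independently of small $h$, for as long as they are defined.

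(a) For a step, write $u=b+v$ with $\|b\|\le\rho(1+\|q^+\|)$ and $v\in\mathcal K(q^+)$. Put $y\equiv x^+-hB(z)v$. By (U) and (2.2),
$$
\eta h\|v\|\le\gamma_{q^+}(q^+-G(t+h,y))\le\|q-G(t+h,y)\|\le ch(1+\|x\|+\|x^+\|).
$$
Hence $\|u\|$ and $\|x^+-x\|/h$ are at most $c(1+\|x\|+\|x^+\|)$. The discrete Gronwall lemma gives the bound.

(b) This is the usual energy estimate; compare [13]. Let $V(q)\equiv\sup_{u\in K}(-q^Tu-\varphi(u))$. Then $V(q)\ge-c(1+\|q\|)$, and $V(G(0,x^0))$ is finite. The supremum defining $V(q^+)$ is attained at the input $u$ of the step. With (D) this gives
$$
V(q^+)-V(q)\le-u^T(q^+-q)\le-\tfrac12\eta h\|u\|^2+ch(1+\|x\|^2+\|x^+\|^2).
$$
Denote the successive iterates by $(x^i,u^i)$. Summation yields
$$\sum_{i\le j}h\|u^i\|^2\le c\Big(1+\|x^j\|+\sum_{i\le j}h\|x^i\|^2\Big).$$
By (3.1) and the Cauchy–Schwarz inequality, $\|x^j\|^2$ has a bound of the same form. Absorb the term $c\|x^j\|$ into the left side and apply the discrete Gronwall lemma.

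(c) We claim that some $\tau>0$ has the following property. For each $\lambda\ge1$ and all $h$ below a threshold depending on $\lambda$, no shortest-step trajectory passes from $\|x\|\le\lambda$ to $\|x\|>2\lambda$ in time less than $\tau$.

Suppose not. For each $k$ there is then $\lambda_k\ge1$ for which such passages occur in time less than $1/k$, with arbitrarily small $h$. By Proposition 3.1, we may choose one with $h_k\le1/k$ so small that all shortest steps from consistent points with $\|x\|\le2\lambda_k$ have length at most $1/k$. Stop it at the first node with $\|x\|>2\lambda_k$, and divide $x$ and $u$ by $\lambda_k$. The result is a discrete trajectory for the same $B$ and the data
$$
f_k(t,x)=\frac{f(t,\lambda_kx)}{\lambda_k},\qquad G_k(t,x)=\frac{G(t,\lambda_kx)}{\lambda_k},\qquad S_k(q)=\frac{S(\lambda_kq)}{\lambda_k}.
$$
The hypotheses in (c) give (F3). Condition (U) and the Arzelà–Ascoli theorem give (F2) along a subsequence. Inequality (2.5) holds for $G_k$ with the same $\eta$, so (F1) holds as well. The durations tend to zero while the displacements exceed 1. This contradicts Lemma 4.3 and proves the claim.

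Let $\Lambda_j\equiv3^j\max(1,\|x^0\|)$ and choose an integer $J$ with $J\tau>T$. Take $h$ so small that the claim applies to $\Lambda_0,\dots,\Lambda_{J-1}$, and that shortest steps from consistent points with $\|x\|\le\Lambda_J$ have length at most 1. For $j<J$, the first node with $\|x\|>2\Lambda_j$ has $\|x\|\le\Lambda_{j+1}$. By induction, it occurs no earlier than time $(j+1)\tau$. Thus all nodes in $[0,T]$ satisfy $\|x\|\le2\Lambda_{J-1}$. □

Part (a) covers every monotone affine VI, by Lemma 5.1. It also contains the existence results of [18] cited in the introduction.

- In cases (a)–(d) of [18, Theorem 6.1], we have $G(\Omega)\subseteq\operatorname{int}\mathcal R$ and $S$ has linear growth there [18, Propositions 6.2–6.4].
- In case (e), $F=D+\Phi$ need not be monotone. However, [18, (6.9), (6.12), (6.13)] show that $\Phi$ takes a single value $\widehat\Phi(q)$ on the solution set, that $\widehat\Phi$ is Lipschitz, and that the solution set equals that of the affine VI with data $(K,q+\widehat\Phi(q),D)$. Replacing $G$ by $G+\widehat\Phi\circ G$ gives a monotone affine problem with $\mathcal R=\mathbb R^m$.
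- In [18, Theorem 8.1], the splitting of $K$ makes each nonempty $S(q)$ the sum of a cone and a vector that is Lipschitz in $q$. Hence (5.1) holds.

In part (a) the inputs are uniformly bounded for any choice of steps. No selection rule is then needed, and the convergence of $\widehat u^h$ is weak in $L^2$, as in [18].

Part (c) removes the cone and the splitting from [18, Theorem 8.1] when $B$ depends only on time.

**Corollary 6.1** *Let $f$ and $G$ be Lipschitz, let $B=B(t)$ be continuous, and assume* (D). *Let $K$ be any nonempty closed convex set, and let $F=E^T\circ\Psi\circ E$ with $\Psi$ continuous and strongly monotone on $EK$. Then* (1.1) *has a weak solution on $[0,T]$ if and only if $G(0,x^0)$ lies in the dual cone $\mathcal C^*$ of $\mathcal C\equiv K_\infty\cap\ker E$, where $K_\infty$ is the recession cone of $K$.*

*Proof* We show that $\mathcal R=\mathcal C^*$ and verify Theorem 6.1(c). If $u\in S(q)$ and $v\in\mathcal C$, then $0\le v^T(q+F(u))=v^Tq$. So $\mathcal R\subseteq\mathcal C^*$.

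Let $q\in\operatorname{ri}\mathcal C^*$ and $L_0\equiv\mathcal C\cap(-\mathcal C)$. Then $q\perp L_0$, and $q^Tv>0$ for all nonzero $v\in\mathcal C\cap L_0^\perp$. Put $K'\equiv K\cap L_0^\perp$. Since $K=K'+L_0$ and $F(u)\perp L_0$, a solution of the VI $(K',\lambda q+F)$ belongs to $S(\lambda q)$.

Fix $u^0\in K'$, and for $\lambda\ge1$ let
$$U_\lambda\equiv\{u\in K':(u-u^0)^T(\lambda q+F(u))\le0\}.$$
Strong monotonicity gives constants $\alpha,c>0$, independent of $\lambda$, such that
$$\alpha\|E(u-u^0)\|^2+\lambda q^T(u-u^0)\le c\qquad\forall u\in U_\lambda .$$
Suppose that $u^k\in U_{\lambda_k}$, $\|u^k\|/\lambda_k\to\infty$ and $u^k/\|u^k\|\to v$. Dividing the last inequality by $\|u^k\|^2$ gives $Ev=0$, so $v\in\mathcal C\cap L_0^\perp$. Dividing it by $\lambda_k\|u^k\|$ gives $q^Tv\le0$, a contradiction. Hence $U_\lambda\subseteq c\lambda\mathcal B$ for a constant $c$.

Boundedness of $U_\lambda$ implies that the VI $(K',\lambda q+F)$ has a solution [12, Proposition 2.2.3], and every solution lies in $U_\lambda$. Thus $\mathcal R=\mathcal C^*$, and condition (c) holds. □

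### 6.2 Examples

All three examples satisfy (H), (D) and (U). The first shows that the integrability of $u$ in Theorem 4.1 cannot be improved to $L^p$.

*Example 6.1* Let $n=m=1$, $K=\mathbb R_+$, $F(u)=-1/\ln(e+u)$, $f=e$, $B=1$, $G=x$ and $x^0=0$. Then $\mathcal R=\mathbb R_+$ and $S(q)=\{e^{1/q}-e\}$ for $0<q\le1$. Every weak solution satisfies $\dot x=e^{1/x}$ for small $t>0$. For $p>1$ we get $\int\dot x^p\,dt=\int_0e^{(p-1)/x}\,dx=\infty$, so $u\notin L^p$.

The second shows that the alternative in Theorem 4.1(b) occurs even for constant $B$.

*Example 6.2* Identify $\mathbb R^2$ with $\mathbb C$ and let $\omega=e^{i\pi/3}$. Take $K=\mathbb C$, $F(u)=\bar\omega u/|u|^{1/2}$ with $F(0)=0$, $f=0$, $B=\omega$ and $G=x$. In the polar frame, the symmetric part of the Jacobian of $F$ is
$$|u|^{-1/2}\begin{bmatrix}1/4&\sqrt3/8\\ \sqrt3/8&1/2\end{bmatrix}.$$
This is positive definite, so $F$ is monotone. The DVI reduces to $\dot x=-\omega^2|x|x$. Thus $d|x|/dt=|x|^2/2$, and the solution from $x^0\ne0$ blows up at time $2/|x^0|$.

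The third shows that Corollary 6.1 fails if $B$ may depend on $x$. It satisfies every hypothesis of [18, Theorem 8.1] except that $K$ is not a cone and does not split.

*Example 6.3* Work in the nine-dimensional space of pairs consisting of a symmetric $3\times3$ matrix and a vector in $\mathbb R^3$, with the trace inner product on the first factor. Write $x=(Y,y)$ and $u=(U,\ell)$. Let $N$ be the skew matrix with $Ne_1=e_2$, $Ne_2=-e_1$, $Ne_3=0$. Take $f=0$, $G=x$, and
$$K=\{(U,\ell):U\succeq\ell\ell^T\},\qquad F(U,\ell)=(0,(I+N)\ell).$$
For $Y\succ0$ the VI has the unique solution $(\ell\ell^T,\ell)$, where $(2Y+I+N)\ell=-y$. This solution is smooth in $x$. Put
$$
2Y_0=\begin{bmatrix}2&0&-3\\0&3&-1\\-3&-1&5\end{bmatrix}\succ0,\qquad\ell_0=e_1+e_3,
$$
so that $(2Y_0+I+N)\ell_0=3e_3$. Along the curve $\xi(s)\equiv(e^{sN}Y_0e^{-sN},-3se_3)$, $s\ge4$, the VI solution $u(s)$ has $\ell=se^{sN}\ell_0$. Direct calculation gives
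$$u(s)^T\xi'(s)=s^2-3s,\qquad2s^2\le\|u(s)\|\le3s^2.$$
The functions $\nu\equiv u/\|u\|$ and $\xi'$ are bounded and Lipschitz on $[4,\infty)$, and $\nu^T\xi'\ge1/12$. Define
$$
\widehat B(s)\equiv(\nu^T\xi')I+\xi'\nu^T-\nu(\xi')^T,\qquad B(x)\equiv\widehat B(\max\{4,-y_3/3\}).
$$
Then $B$ is bounded and Lipschitz, (D) holds with $\eta=1/12$, and $\widehat B\nu=\xi'$.

On the open set $\{Y\succ0\}$ the DVI is a locally Lipschitz differential equation. Its unique solution from $\xi(4)$ is $\xi(s(t))$, where $s(0)=4$ and $\dot s=\|u(s)\|\ge2s^2$. It blows up no later than $t=1/8$, so there is no weak solution on $[0,1]$.

## 7 Concluding remarks

Local solvability of a monotone DVI can be secured by a condition that involves $(K,F)$ only through the closed convex set $\mathcal R$. For continuously differentiable $G$, the same condition characterizes stable local solvability. Existence on a prescribed interval also depends on the behavior of the data at infinity, as the examples show. Two questions remain open here: whether the discrete inputs always converge weakly in $L^1$ along a subsequence, and how far the method extends to boundary-value DVIs.
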